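# A Short Proof of the Deviation Bound for Trustworthy Consensus under Random Dynamic Attacks, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we revisit the theorem of Akgün, Aydın, Gil, and Nedić that bounds how far malicious agents can move the limit of a trust-based consensus protocol. We give a short proof based on one martingale comparison and on the fact that the deviation is zero unless a neighbor is misclassified. We require their conditions on thresholds and attack rates from the first update onward. We obtain their bound, with at most half the radius, in two cases: when the trust observations on different links are independent, and, for arbitrarily dependent links, when the threshold parameter satisfies $\epsilon_1\le 1-1/|\mathcal L|$, where $\mathcal L$ is the set of legitimate agents. Some restriction is necessary: for every $\epsilon_1>1$, an example with dependent links violates the bound. For every $\epsilon_1>0$ and arbitrary dependence between links, we prove a replacement bound with the optimal polynomial exponent.

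## I. Introduction

Agents that seek agreement by local averaging can be misled by a single dishonest neighbor. Trust-based protocols counter this with noisy physical evidence about each transmission. An agent accumulates evidence until a start time $T_0$, and then averages only with the neighbors it currently trusts.

Akgün, Aydın, Gil, and Nedić [1] study such a protocol against attackers whose decisions depend on their own past. Their main result, [1, Theorem 1], states that with probability at least $1-\delta$ the asymptotic deviation from the attack-free consensus value is less than

$$\Delta_{\max}(T_0,\delta)=\frac{4\eta}{\delta}g_{\mathcal L}(T_0)+\frac{2\eta}{\kappa\delta}g_{\mathcal M}(T_0),\tag{1}$$

where

$$g_{\mathcal M}(T)=|\mathcal L||\mathcal M|\,\zeta(1+\epsilon_2,T-1),\qquad g_{\mathcal L}(T)=|\mathcal L|^2|\mathcal N|\,\zeta(1+\epsilon_1,T-1)+g_{\mathcal M}(T).$$

Here $\zeta(s,T)=\sum_{n\ge T}n^{-s}$, and the other symbols are defined in Section II. The proof in [1] estimates two kinds of misclassification separately. It then splits the state into legitimate and malicious contributions and bounds each through products of random matrices, partly by reference to [2].

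Our proof does not split the state. The deviation never exceeds $2\eta$, and it vanishes if every update uses the correct neighbors. Thus, the whole theorem reduces to the probability of one event.

That probability needs care. The estimate in [1, Lemma 4] is of order $(t+1)^{-(1+\epsilon_1)/2}$, but [1, Lemmas 6 and 10] sum it as if it were of order $(t+1)^{-(1+\epsilon_1)}$. The correct series diverges for $\epsilon_1\le1$, and the lost factor of two also affects the truth of the theorem. Our contributions, under the assumptions of Section II, are as follows.

1) *Deviation from Nominal Consensus:* We prove the bound (1), with the smaller radius $2\eta g_{\mathcal L}(T_0)/\delta$, for independent links and every $\epsilon_1>0$. We also prove it for arbitrarily dependent links when $\epsilon_1\le1-1/|\mathcal L|$, which includes the value $0.005$ simulated in [1]. A bound with a different radius needs neither restriction (Theorem 1).

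2) *Convergence and Its Rate:* The same estimates give almost sure consensus with neither restriction (Corollary 1), and the rate in [1, Theorem 2] with either one (Theorem 2).

3) *Necessity of a Restriction:* With dependent links, the bound (1) can fail for every $\epsilon_1>1$ (Proposition 2).

One narrow range is not fully decided. For dependent links with $1-1/|\mathcal L|<\epsilon_1<1$, we obtain (1) only for large $T_0$. At $\epsilon_1=1$, we obtain it only up to a factor $O(\sqrt{\ln T_0})$.

### A. Related Work

The observation window, the weights, and the correct classification time come from Yemini et al. [2]. The detection rule and its reduction to pairwise comparisons are due to Aydın et al. [3]. The splitting of the state is used in [1]–[3] and in the confidence-weighted protocols of [4], [5]. In [1, Lemmas 11–12], following [2], the legitimate contribution is already controlled by Markov's inequality and the probability of using non-nominal weights. We observe that this step applies directly to the entire state. The later work [6] addresses a different regime, in which finite-time detection is not guaranteed.

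Our probabilistic tools are classical. For independent links, we use the exponential moment argument of Hoeffding [7] and Azuma [8]. For dependent links, we use the method of mixtures of Ville [9] and Robbins [10]. For a fixed-threshold detection rule, [5, Remark 2] notes that a martingale-type condition can replace independence over time.

## II. Consensus Dynamics with Malicious Agents

In this section, we recall the model of [1] and state the assumptions.

### A. Notation

We write $\mathbf 1$ for the all-ones vector and $\mathbb I_A$ for the indicator of an event $A$. We fix $\epsilon_1>0$ and put

$$c=1+\epsilon_1,\qquad b_n=\sqrt{c\,n\ln n}.$$

### B. Consensus with Untrustworthy Neighbors

The agents form a finite undirected graph on $\mathcal N=\mathcal L\cup\mathcal M$, the disjoint union of the legitimate and malicious agents. Agent $i$ has neighbor set $\mathcal N_i$, and $\mathcal N_i^{\mathcal L}=\mathcal N_i\cap\mathcal L$. Each $i\in\mathcal L$ keeps its initial value through time $T_0-1$ and then updates by

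$$x_i(t+1)=w_{ii}(t)x_i(t)+\sum_{j\in\mathcal N_i}w_{ij}(t)x_j(t),\qquad t\ge T_0-1,$$

with nonnegative weights summing to one. The initial values and the values sent by malicious agents lie in $[-\eta,\eta]$ and are otherwise arbitrary. Hence, all values remain in $[-\eta,\eta]$. We write $x_{\mathcal L}(T_0,t)$ for the vector of legitimate values.

### C. Attack and Trust Models

A *link* is an ordered pair $(i,j)$ with $i\in\mathcal L$ and $j\in\mathcal N_i$. It carries trust observations $\alpha_{ij}(t)\in[0,1]$ for $t\ge0$. The variable $f_m(t)\in\{0,1\}$ indicates an attack by $m\in\mathcal M$. Let $p_m(t)$ be the minimum, over histories, of $\mathbb P(f_m(t)=1\mid f_m(0),\dots,f_m(t-1))$.

**Assumption 1** (Legitimate Agents). The subgraph induced by $\mathcal L$ is connected, and $|\mathcal L|\ge2$. On each link $(i,\ell)$ with $\ell\in\mathcal L$, the observations are independent over time and have mean $E_{\mathcal L}$.

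**Assumption 2** (Malicious Agents). On each link $(i,m)$ with $m\in\mathcal M$, given the attack sequence $f_m$, the observations are independent over time, and the law of $\alpha_{im}(t)$ depends only on $t$ and $f_m(t)$. Its mean is $E_{\mathcal L}$ if $f_m(t)=0$ and at most $E_{\mathcal M}$ if $f_m(t)=1$, where $d:=E_{\mathcal L}-E_{\mathcal M}>0$.

These are Assumptions 1 and 2 of [1]. We have made explicit two points used there: every legitimate agent has a legitimate neighbor, and the conditional independence has the form needed in the proof of [1, Lemma 2(b)].

### D. Trusted Neighborhoods

Let $\beta_{ij}(t)=\sum_{k=0}^t\alpha_{ij}(k)$. Given thresholds $\xi_t$, agent $i$ trusts the set

$$\hat{\mathcal N}_i(t)=\Big\{j\in\mathcal N_i:\ \max_{j'\in\mathcal N_i}\beta_{ij'}(t)-\beta_{ij}(t)\le\xi_t\Big\}.$$

It gives weight $1/\max\{|\hat{\mathcal N}_i(t)|+1,\kappa\}$ to each trusted neighbor, where $\kappa>0$, and the remaining weight to itself. The *nominal matrix* $\overline W_{\mathcal L}$ consists of the weights obtained when $\hat{\mathcal N}_i(t)=\mathcal N_i^{\mathcal L}$ for all $i\in\mathcal L$. Let $T_f\in\{0,1,\dots,\infty\}$ be the first time from which these equalities hold forever.

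**Assumption 3** (Thresholds and Attack Rates). There is a time $t'$ such that, for all $t\ge t'$ and $m\in\mathcal M$,

$$\xi_t\ge b_{t+1},\qquad d\sum_{k=0}^tp_m(k)\ge\xi_t+b_{t+1}.$$

This is Assumption 3 of [1]. It is weaker than Assumption 4 of [1], under which (1) is stated:

$$\xi_t=b_{t+1},\qquad\sum_{k=0}^tp_m(k)\ge\sqrt{(1+\epsilon_2)(t+1)\ln(t+1)},\qquad\sqrt{1+\epsilon_2}\ge\frac{2\sqrt c}{d}.\tag{2}$$

In our upper bounds, the number $\epsilon_2>0$ in $g_{\mathcal L}$ and $g_{\mathcal M}$ may be arbitrary.

**Remark 1.** In [1], condition (2) is written for all $t\ge0$, with the comment that $t\ge t'$ suffices. No malicious agent can meet it for all $t$, since $t=2$ would give $3\ge\sum_{k\le2}p_m(k)>\sqrt{12\ln3}>3$. We therefore treat the nonvacuous version, in which the conditions hold whenever updates take place, that is, $T_0-1\ge t'$. We also take $T_0\ge3$. This loses nothing, since (1) is undefined for $T_0\le1$, while $g_{\mathcal L}(2)>1$ makes the claims trivial for $T_0=2$.

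Finally, we name the two alternative conditions under which we prove (1).

**(I)** For all $i\in\mathcal L$, $\ell\in\mathcal N_i^{\mathcal L}$, and $j\in\mathcal N_i\setminus\{\ell\}$, the sequences $\alpha_{ij}(\cdot)$ and $\alpha_{i\ell}(\cdot)$ are independent.

**(II)** $\epsilon_1\le1-1/|\mathcal L|$.

Condition (I) is weaker than the independence across links assumed in [2], [5]. In particular, it allows malicious agents to coordinate with one another.

## III. Analysis

In this section, we attach a martingale to each link, show that a misclassification forces two of these martingales apart, and bound the tail of $T_f$. The results on consensus then follow directly.

### A. Preliminary Results

We use three standard facts.

*Hoeffding's lemma* [7]. If $Y\in[0,1]$ and $\mathcal G$ is a $\sigma$-field, then $\mathbb E(e^{\lambda(Y-\mathbb E(Y\mid\mathcal G))}\mid\mathcal G)\le e^{\lambda^2/8}$ for all $\lambda\in\mathbb R$.

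*Ville's inequality* [9]. A nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\exists n:M_n\ge u)\le1/u$ for all $u>0$.

*Reversible averaging.* The matrix $\overline W_{\mathcal L}$ is stochastic and irreducible, with positive diagonal. By the Perron–Frobenius theorem, its second largest eigenvalue modulus $\rho_2$ is less than one. The stochastic vector $\nu$ with $\nu_i\propto\max\{|\mathcal N_i^{\mathcal L}|+1,\kappa\}$ satisfies $\nu_i[\overline W_{\mathcal L}]_{ij}=\nu_j[\overline W_{\mathcal L}]_{ji}$. With $\|x\|_\nu^2=\sum_i\nu_ix_i^2$, the spectral theorem therefore gives

$$\|\overline W_{\mathcal L}^{\,k}x-\mathbf 1\nu^\top x\|_\nu\le\rho_2^k\|x\|_\nu.\tag{3}$$

### B. Detection Analysis

For each link, let $\bar\alpha_{ij}(k)$ be the conditional mean of $\alpha_{ij}(k)$ given the earlier observations on that link, and define

$$X_{ij}(n)=\sum_{k=0}^{n-1}\big(\alpha_{ij}(k)-\bar\alpha_{ij}(k)\big).$$

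By Hoeffding's lemma, for every $\lambda\in\mathbb R$,

$$e^{\lambda X_{ij}(n)-\lambda^2n/8}\ \text{ is a supermartingale starting at }1\tag{4}$$

in the filtration of that link. The next lemma handles both kinds of misclassification.

**Lemma 1.** *Let Assumptions 1–3 hold, and let $t\ge t'$ and $n=t+1$. Suppose that*

$$X_{ij}(n)-X_{i\ell}(n)<b_n\quad\text{for all } i\in\mathcal L,\ \ell\in\mathcal N_i^{\mathcal L},\ j\in\mathcal N_i\setminus\{\ell\}.\tag{5}$$

*Then $\hat{\mathcal N}_i(t)=\mathcal N_i^{\mathcal L}$ for all $i\in\mathcal L$.*

*Proof.* For a legitimate neighbor $\ell$, we have $\bar\alpha_{i\ell}(k)=E_{\mathcal L}$. For a malicious neighbor $m$, Assumption 2 makes the earlier observations independent of $f_m(k)$ given the earlier attack decisions. Given both, an attack at time $k$ thus has probability at least $p_m(k)$, and it lowers the mean of $\alpha_{im}(k)$ by at least $d$. Averaging over the decisions gives $\bar\alpha_{im}(k)\le E_{\mathcal L}-d\,p_m(k)$. Summing over $k$ and using Assumption 3, we get

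$$\beta_{i\ell}(t)=nE_{\mathcal L}+X_{i\ell}(n),\qquad\beta_{im}(t)\le nE_{\mathcal L}+X_{im}(n)-\xi_t-b_n.$$

By (5), the difference $\beta_{ij}(t)-\beta_{i\ell}(t)$ is at most $b_n\le\xi_t$ for legitimate $j$, and less than $-\xi_t$ for malicious $j$. Hence, every legitimate neighbor $\ell$ is trusted. Since such an $\ell$ exists, no malicious neighbor is trusted. ∎

### C. Characterizing $T_f$

Define

$$h(T)=3|\mathcal L||\mathcal N|\sqrt{c\ln T}\;T^{-c/2}.$$

**Proposition 1.** *Let Assumptions 1–3 hold, and let $T\ge\max\{3,t'+1\}$ be an integer.*

*(a) Under (I), we have $\mathbb P(T_f\ge T)<g_{\mathcal L}(T)$.*

*(b) With arbitrary dependence between links, we have $\mathbb P(T_f\ge T)\le h(T)$.*

*(c) Under (II), we have $h(T)<g_{\mathcal L}(T)$. For any $\epsilon_1<1$, this holds for all sufficiently large $T$.*

*Proof.* By Lemma 1, if $T_f\ge T$, then (5) fails for some $n\ge T$.

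(a) By independence and (4), we have $\mathbb E\,e^{\lambda(X_{ij}(n)-X_{i\ell}(n))}\le e^{\lambda^2n/4}$. Markov's inequality with $\lambda=2b_n/n$ gives

$$\mathbb P\big(X_{ij}(n)-X_{i\ell}(n)\ge b_n\big)\le e^{-b_n^2/n}=n^{-c}.$$

Summing over $n\ge T$ and over the triples $(i,\ell,j)$ gives at most $|\mathcal L|^2|\mathcal N|\zeta(c,T)<g_{\mathcal L}(T)$.

(b) If (5) fails, then $|2X_{ij}(n)|\ge b_n$ on some link. Fix a link and put $Z_n=2X_{ij}(n)$ and $a=b_T/T$. By (4) and Tonelli's theorem,

$$M_n=\frac1{2a}\int_{-a}^ae^{\lambda Z_n-\lambda^2n/2}\,d\lambda$$

is a nonnegative supermartingale with $M_0=1$. Suppose that $|Z_n|\ge b_n$ for some $n\ge T$. Since $T\ge3$, we have $1/\sqrt n\le b_n/n\le a$. The integral is even in $Z_n$, so keeping only $\lambda=b_n/n-u/\sqrt n$ with $u\in[0,1]$ gives

$$2aM_n\ge\frac{e^{b_n^2/(2n)}}{\sqrt n}\int_0^1e^{-u^2/2}\,du\ge\frac56\,n^{\epsilon_1/2}\ge\frac56\,T^{\epsilon_1/2}.$$

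By Ville's inequality, such an $n$ exists with probability at most $\frac{12}5aT^{-\epsilon_1/2}\le3\sqrt{c\ln T}\,T^{-c/2}$. There are at most $|\mathcal L||\mathcal N|$ links.

(c) Let $\theta=1-\epsilon_1>0$. We use $\zeta(c,T-1)\ge T^{-\epsilon_1}/\epsilon_1$, and then $c\le2$, $T^{-\theta}\ln T\le1/(e\theta)$, and $\epsilon_1^2\theta\le4/27$, to obtain

$$\Big(\frac{h(T)}{g_{\mathcal L}(T)}\Big)^2\le\frac{9c\,\epsilon_1^2\,T^{-\theta}\ln T}{|\mathcal L|^2}\le\frac{8}{3e\,\theta^2|\mathcal L|^2}.$$

The last term is less than one under (II), and the middle term tends to zero as $T\to\infty$. ∎

### D. Convergence to Consensus

**Corollary 1.** *Let Assumptions 1–3 hold. For any start time $T_0$, there is a random scalar $z$ such that $x_{\mathcal L}(T_0,t)\to z\mathbf 1$ almost surely and in mean.*

*Proof.* Since $h(T)\to0$, the time $T_f$ is almost surely finite. Every update from time $T_f$ onward is a multiplication by $\overline W_{\mathcal L}$, so (3) gives almost sure convergence. The values are bounded, so they also converge in mean. ∎

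### E. Deviation from Nominal Consensus

We now prove the main result. Denote the deviation by

$$D=\max_{i\in\mathcal L}\,\limsup_{t\to\infty}\big|[x_{\mathcal L}(T_0,t)-\mathbf 1\nu^\top x_{\mathcal L}(0)]_i\big|.$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $T_0\ge\max\{3,t'+1\}$ and $\delta>0$. If (I) or (II) holds, then*

$$\mathbb P\big(D<\Delta_{\max}(T_0,\delta)\big)\ \ge\ \mathbb P\Big(D<\frac{2\eta}\delta g_{\mathcal L}(T_0)\Big)\ \ge\ 1-\delta.$$

*Without either condition, we still have $\mathbb P\big(D<2\eta h(T_0)/\delta\big)\ge1-\delta$.*

*Proof.* If $T_f<T_0$, then every update is nominal, so

$$x_{\mathcal L}(T_0,t)=\overline W_{\mathcal L}^{\,t-T_0+1}x_{\mathcal L}(0)\quad\text{for all }t\ge T_0-1,\tag{6}$$

and $D=0$ by (3). In every case $D\le2\eta$, since all values lie in $[-\eta,\eta]$. Therefore,

$$D\le2\eta\,\mathbb I_{\{T_f\ge T_0\}}.$$

For any $g>0$ with $\mathbb P(T_f\ge T_0)\le g$, Markov's inequality gives $\mathbb P(D\ge2\eta g/\delta)\le\delta$. By Proposition 1, we may always take $g=h(T_0)$, and under (I) or (II) we may take $g=g_{\mathcal L}(T_0)$. ∎

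Under (I), the proof of (1) uses only part (a) of Proposition 1.

### F. Convergence Rate

**Theorem 2.** *Let Assumptions 1–3 hold, let $T_0\ge\max\{3,t'+1\}$, and suppose that (I) or (II) holds. With probability greater than $1-g_{\mathcal L}(T_0)$, we have, simultaneously for all $T_0-1\le\tau\le t$,*

$$\|x_{\mathcal L}(T_0,t)-z\mathbf 1\|_\nu\le\eta\rho_2^{\,t-T_0+1}\le2\eta(\tau-T_0+2)\rho_2^{\,t-\tau}.$$

*Without either condition, this holds with probability at least $1-h(T_0)$.*

*Proof.* If $T_f<T_0$, then (6) and (3) give $z=\nu^\top x_{\mathcal L}(0)$ and the first inequality. The second follows from $\tau\ge T_0-1$. Proposition 1 gives the probabilities. ∎

## IV. An Example with Dependent Links

In this section, we show that (1) cannot be proved without some restriction, and that the exponent $c/2$ in $h$ cannot be increased. The proofs above do not use this section.

**Proposition 2.** *For every $\epsilon_1>0$, there is a system of four agents that satisfies Assumptions 1 and 2, satisfies (2) for all large $t$, and has*

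$$\mathbb P(D\ge\eta/14)\ge T_0^{-c/2+o(1)}\quad\text{as }T_0\to\infty.$$

*If $\epsilon_1>1$, then for every sufficiently large $T_0$ there is a $\delta\in(0,1)$ with $\mathbb P(D<\Delta_{\max}(T_0,\delta))<1-\delta$.*

*Proof.* Take $\mathcal L=\{1,2,3\}$ and $\mathcal M=\{4\}$, with edges $\{1,2\}$, $\{1,3\}$, and $\{2,4\}$. Let $\kappa=1$, $\xi_t=b_{t+1}$, and $x_{\mathcal L}(0)=(\eta,\eta,-\eta)$. Then $\nu=(3,2,2)/7$, and the nominal value is $3\eta/7$.

Agent 4 always attacks, and $\alpha_{24}(t)=0$. Let $\alpha_{21}(t)=\alpha_{31}(t)=1/2$, let the $\alpha_{12}(t)$ be independent fair bits, and let $\alpha_{13}(t)=1-\alpha_{12}(t)$. Assumptions 1 and 2 hold with $E_{\mathcal L}=1/2$ and $E_{\mathcal M}=0$. For all large $t$, condition (2) holds with $1+\epsilon_2=16c$, and agent 4 is surely rejected.

The process $S_n=\beta_{12}(n-1)-\beta_{13}(n-1)$ is a simple symmetric random walk. Let $T_0$ be large, and suppose that $S_{T_0}>b_{T_0+1}+1$. Then agent 1 trusts only agent 2 in the first two updates, which produce $(\eta,\eta,0)$ and $(\eta,\eta,\eta/2)$. All later legitimate values are at least $\eta/2$, so $D\ge\eta/2-3\eta/7=\eta/14$.

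Let $\Phi$ be the standard normal distribution function. If $y\to\infty$ and $y^3/\sqrt n\to0$, then $\mathbb P(S_n>y\sqrt n)\sim1-\Phi(y)$ [11, Section VII.6]. Our event has $n=T_0$ and $y^2\sim c\ln T_0$, so its probability is $T_0^{-c/2+o(1)}$.

If $\epsilon_1>1$, choose $s$ with $c/2<s<\epsilon_1$ and put $\delta=T_0^{-s}$. Then $\Delta_{\max}(T_0,\delta)=O(T_0^{s-\epsilon_1})\to0$, while $\mathbb P(D\ge\eta/14)>\delta$ for all large $T_0$. ∎

## V. Conclusion

In this paper, we reduced the deviation and convergence results of [1] to a tail bound for the correct classification time, with no decomposition of the state and no products of random matrices. Under Assumptions 1–3, consensus is reached almost surely. When Assumption 3 is in force from the first update, the stated deviation and rate bounds hold under either (I) or (II). For dependent links and $\epsilon_1>1$, the stated deviation bound can fail, and the radius $2\eta h(T_0)/\delta$ replaces it.
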